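# The Digital Cost of Removing Device Bias from Analog Langevin Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

An analog sampler runs Langevin diffusion cheaply, but its gradient carries a fixed error. Burns, Hou and Huang bounded the resulting Wasserstein bias under a log-Sobolev inequality. They asked whether digital steps, such as a Metropolis filter or replica exchange, can reduce it.

We determine, up to logarithmic factors, how many exact evaluations of the target this takes. The answer is one number $\Lambda$, the squared gradient error in thermal units divided by the log-Sobolev constant. With fewer than $c\Lambda/\log\Lambda$ evaluations, no algorithm improves the worst-case bias by more than a logarithmic factor. This holds even with unlimited analog time, complete knowledge of the device, and derivatives of every order. With $O(\Lambda\log^2\Lambda)$ function values, a Metropolis filter with random run length makes the KL-divergence polynomially small in $\Lambda$. This count requires no convexity and has no separate dependence on dimension or smoothness.

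## 1 Introduction

Physical systems with thermal noise sample from Gibbs distributions without numerical integration. Dynamical accelerators (DXs) exploit this, at the price of component errors that do not average out over time. A DX is usually attached to a digital host, which can evaluate the target exactly but at much greater cost.

Burns et al. (2025) modeled such systems as block Langevin diffusions driven by a fixed perturbed gradient. Their Theorem 3 bounds the $W_2$ error by a decaying term plus a bias term. Their paper closes by asking whether additional digital steps can improve the accuracy.

Unlimited digital work can remove the bias, so the question is how much work is needed. One might expect a gradual trade-off, with the bias falling as a power of the number of evaluations. We show that the worst case has a threshold.

Our contributions are:

1. **A lower bound for every hybrid algorithm** (Theorem 1). For $N\lesssim\Lambda/\log\Lambda$, using $N$ exact evaluations of any order reduces the worst-case bias by a factor of at most $O(\log(N+2))$.
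2. **A nearly matching filter** (Theorem 2). For a calibrated device, $\tilde O(\Lambda)$ energy evaluations give high accuracy. The main tool is an entropy inequality that tolerates arbitrarily stiff potentials (Lemma 2).
3. **Two Gaussian examples** (Section 4). Energy-only methods need $\Omega(\Lambda)$ evaluations even on Gaussian targets. Fixing the filter's run length raises its worst-case cost to $\tilde\Omega(\Lambda^2)$.

## 2 Background

### 2.1 Related Works

Yang and Wibisono (2022) bound the bias of Langevin dynamics with an inexact score, and Gu et al. (2026) study which score errors permit sampling. In those works the inexact score is the only access to the target. Here exact evaluations are also available and are counted.

The closest upper bound is that of Gopi et al. (2022). For a known $\mu$-strongly convex potential plus an unknown convex $B$-Lipschitz term, they use $\tilde O(B^2/\mu)$ function values, with logarithmic dependence on dimension. Their lower bound concerns stochastic value queries. Under a log-Sobolev inequality with constant $\gamma$, Fan et al. (2023) treat an $L$-smooth plus $B$-Lipschitz potential in $\tilde O((L\sqrt d+B^2)/\gamma)$ steps. Theorem 2 retains only the term $B^2/\gamma$, without convexity of either part, and allows errors that grow linearly.

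Chewi et al. (2023) and Zhou and Suzuki (2026) study the query complexity of non-log-concave sampling without a surrogate. Theorem 1 must hold against an algorithm that is given an approximate gradient everywhere.

The filter itself is not new. It is the surrogate transition method of Liu (2001), with the randomized subchain length of Lykkegaard et al. (2023). Kutri and Scheichl (2026), who study the mixing of surrogate-based chains, note that explicit non-asymptotic bounds for these methods had been lacking. Qin (2026) shows that random step sizes improve the worst-case spectral gap of MALA, a phenomenon similar to our Proposition 2.

### 2.2 Dynamical Accelerators

The target is $\pi\propto e^{-\beta f}$ on $\mathbb R^d$. Following Burns et al., the device has a fixed field $g$ in place of $\nabla f$ and runs
$$dx_t=-g(x_t)\,dt+\sqrt{2/\beta}\,dW_t. \tag{1}$$
A device of limited capacity evolves one of $b$ coordinate blocks for time $\lambda$ while the others are frozen. With uniformly random block choices, this is randomized block Langevin diffusion (RBLD).

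### 2.3 Langevin Diffusion

Write $\operatorname{Ent}_\pi h=\mathbb E_\pi[h\log h]-\mathbb E_\pi h\log\mathbb E_\pi h$ and $R_2(\mu\|\pi)=\log\mathbb E_\pi(d\mu/d\pi)^2$. Recall that $\mathrm{KL}\le R_2$. The log-Sobolev inequality (LSI) with constant $\gamma$ is
$$\operatorname{Ent}_\pi(\phi^2)\le \tfrac2\gamma\,\mathbb E_\pi|\nabla\phi|^2 .$$

We use four standard facts, all in Bakry et al. (2014).

- **Otto–Villani.** The LSI implies $W_2^2(\mu,\pi)\le\frac2\gamma\mathrm{KL}(\mu\|\pi)$.
- **Gross.** If $\beta=\gamma=1$, the ideal Langevin semigroup satisfies $\|P_{t/2}\phi\|_2\le\|\phi\|_{1+e^{-t}}$.
- **Tensorization and Holley–Stroock.** LSIs tensorize. Reweighting by $e^{-U}$ costs at most a factor $e^{\sup U-\inf U}$.
- **Rothaus.** For every constant $z$, $\operatorname{Ent}((\phi+z)^2)\le\operatorname{Ent}(\phi^2)+2\mathbb E\phi^2$.

Throughout, $c$ and $C$ denote positive universal constants.

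## 3 Main Results

### 3.1 Hybrid Algorithms as Query Algorithms

We use the conditions that Burns et al. place on $f$ and $g$, and give a name to the second moment.

**Assumption 1.** The fields $\nabla f$ and $g$ are Lipschitz and dissipative. A field $v$ is dissipative if $\langle v(x),x\rangle\ge m|x|^2-m'$ for some $m>0$ and $m'\ge0$.

**Assumption 2.** $\pi$ satisfies the LSI with constant $\gamma$, and $\mathbb E_\pi|x|^2\le\sigma^2$.

**Assumption 3.** $|\nabla f(x)-g(x)|^2\le M^2|x|^2+B^2$ for all $x$.

The constants in Assumption 1 appear in none of our bounds. The others enter through
$$\Lambda=\frac{\beta^2(M^2\sigma^2+B^2)}{\gamma}.$$

**Definition.** A *hybrid algorithm* is given $g$ and the parameters above, and may perform arbitrary randomized computation. It accesses $f$ only through adaptive *evaluations*. An evaluation at $x$ returns $f(x)$ and all derivatives of $f$ that exist at $x$. The output is one random point.

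Such an algorithm can simulate the device at no cost, at any temperature and with any block schedule. The definition therefore covers Metropolis filters, replica exchange and annealing.

Our baseline is the uncorrected device. The following lemma adapts the Rényi calculations of Vempala and Wibisono (2019) and Yang and Wibisono (2022). It is proved in Appendix A.

**Lemma 1 (Uncorrected Device).** *Under Assumptions 1–3 with $\beta M\le\gamma/4$, the law $\mu_t$ of (1) satisfies*
$$R_2(\mu_t\|\pi)\le e^{-\gamma t/(4\beta)}R_2(\mu_0\|\pi)+8\Lambda .$$
*If $g=\nabla\tilde f$, the equilibrium $\tilde\pi\propto e^{-\beta\tilde f}$ satisfies $R_2(\tilde\pi\|\pi)\le8\Lambda$.*

With no evaluations at all, the long-run $W_2$ bias is thus at most $4\sqrt{\Lambda/\gamma}$.

### 3.2 Few Digital Evaluations

**Theorem 1 (Lower Bound).** *Fix $\beta,\gamma,\sigma>0$ and $M,B\ge0$ with $\Lambda/\gamma\le\sigma^2$. Let $N\ge0$ be an integer with $(N+2)\log(N+2)\le c\Lambda$.*

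*In some dimension $d\le C(N+1)$, there are a gradient field $g$ and finitely many smooth potentials $f_\omega$ such that every pair $(f_\omega,g)$ satisfies Assumptions 1–3 and the following holds. For every hybrid algorithm that makes at most $N$ evaluations in expectation, there is an $\omega$ for which its output law $\mu$ satisfies*
$$\mathrm{TV}(\mu,\pi_\omega)\ge0.9,\qquad W_2(\mu,\pi_\omega)\ge\frac{c}{\log(N+2)}\sqrt{\frac\Lambda\gamma}.$$

The proof is in Appendix B. The device confines the state to a thin neighborhood of a binary tree, and the true potential adds the tree distance to a hidden leaf. The ideal diffusion drifts to that leaf, which gives the LSI. An evaluation reveals only a constant number of turns on average.

Hiding a path is a classical idea in local search (Aldous, 1983). The difficulty here is that the error must be Lipschitz on all of $\mathbb R^d$, so a query between branches might reveal distant parts of the path. We prevent this by defining every error through one Lipschitz retraction onto the tree, chosen independently of the leaf.

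**Observations.** The condition $\Lambda/\gamma\le\sigma^2$ says that the bias scale does not exceed $\sigma$, an error already achieved by outputting the origin. The theorem covers purely additive errors ($M=0$) and purely multiplicative errors ($B=0$, $\beta M\le\gamma$).

### 3.3 A Metropolis Filter with Random Duration

Suppose that $g=\nabla\tilde f$ and that the host knows $\tilde f$. Put $r=\beta(f-\tilde f)$. For $0<\varepsilon\le1/2$, set
$$\ell=50\log\frac{2+\Lambda}{\varepsilon},\qquad K=\lceil8\Lambda+\ell\rceil+1,\qquad\tau=\frac1{1600K\ell},\qquad\theta=\frac{\beta\tau}{\gamma K}.$$

> **Algorithm 1 (Filtered Device).** Draw $x\sim\mu_0$ and $n\sim\mathrm{Poisson}(120\ell/\tau)$. Repeat the following $n$ times, then output $x$.
> 1. Draw $k$ uniformly from $\{1,\dots,K\}$.
> 2. Run the device from $x$ for time $k\theta$, obtaining $y$.
> 3. Replace $x$ by $y$ with probability $\min\{1,e^{r(x)-r(y)}\}$.

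The device is reversible for $\tilde\pi$, so the kernel $Q$ of one round is reversible for $\pi$.

A uniform bound on the acceptance rate is not available. On a steep slope, the device travels far during one run and can almost always be rejected. We show that the rare short runs compensate: the faster the descent, the more entropy each accepted run removes.

**Lemma 2 (Entropy Dissipation).** *Under Assumptions 1–3 with $g=\nabla\tilde f$ and $\beta M\le\gamma/4$, every probability density $h$ relative to $\pi$ with $\frac12\le h\le e^K$ satisfies*
$$\mathbb E_\pi[(h-Qh)\log h]\ \ge\ e^{-2}\Big(\frac\tau{16}\operatorname{Ent}_\pi h-2K^3e^{-\ell}\Big).$$

**Theorem 2 (Filter Convergence).** *Under the same conditions, suppose $R_2(\mu_0\|\pi)\le8\Lambda+1$. Then the output law $\mu$ of Algorithm 1 satisfies*
$$\mathrm{KL}(\mu\|\pi)\le\varepsilon,\qquad W_2(\mu,\pi)\le\sqrt{2\varepsilon/\gamma}.$$
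*In expectation, the algorithm uses $O((\Lambda+\ell)\ell^2)$ values of $f$ and $\tilde f$, and analog time at most $120\,\beta\ell/\gamma$.*

Both results are proved in Appendix C.

**Observations.** The starting condition costs no evaluations. By Lemma 1, the uncorrected device reaches it from any law with $R_2\le R$, where $R\ge1$, in time $(4\beta/\gamma)\log R$. The total analog time is therefore within logarithmic factors of the ideal time scale $\beta/\gamma$.

### 3.4 Limited Capacity and Non-Gradient Variation

**Corollary 1 (Block Devices).** *In the burn-in and in Algorithm 1, replace each run of duration $t$ by $\lfloor bt/\lambda\rfloor$ RBLD steps. The filter remains reversible for $\pi$, and the number of evaluations is unchanged. As $\lambda\to0$, the output law converges in total variation to that of the full-capacity algorithm.*

The proof is in Appendix D. We do not use the ideal block rates of Burns et al., which need a restriction on $\lambda$. As stated, their randomized bound tends to zero after one step as $\lambda\to\infty$, although that step changes only one block.

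**Corollary 2 (Digital Complexity).** *Let $\beta M\le\gamma/8$, $\Lambda/\gamma\le\sigma^2$ and $\Lambda\ge C$. Let $N^*$ be the least expected number of evaluations that guarantees total variation error at most $1/2$, in every dimension and for all pairs satisfying Assumptions 1–3. Then*
$$c\Lambda/\log\Lambda\ \le\ N^*\ \le\ C\Lambda\log^2\Lambda .$$

*Proof.* The lower bound follows from Theorem 1. For the upper bound, given $g$, choose any $\tilde f$ such that $(\tilde f,g)$ satisfies Assumptions 1 and 3. One exists because $f$ is a candidate. Then $(f,\nabla\tilde f)$ satisfies Assumption 3 with constants $2M$ and $2B$. Simulate Algorithm 1 for $\tilde f$, starting from $\tilde\pi$. Lemma 1, Theorem 2 with $\varepsilon=1/2$, and Pinsker's inequality give the claim. ∎

## 4 Gaussian Examples

In this section $\beta=\gamma=1$, $M=0$ and $B=\sqrt\Lambda$.

Metropolis filters and replica exchange use only function values. For such methods, a standard symmetry argument removes the logarithms from Theorem 1.

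**Proposition 1.** *Let $g(x)=x$ and $f_v(x)=|x|^2/2-\langle v,x\rangle$ with $|v|=\sqrt\Lambda$. The device equilibrium has $W_2$ bias exactly $\sqrt\Lambda$. Every algorithm using at most $N$ function values has worst-case $W_2$ error at least $\sqrt\Lambda-\sqrt N-o(1)$ as $d\to\infty$.*

*Proof.* Let $W$ be the worst-case error and $X$ the output. Draw $v$ uniformly from the sphere. We may assume that the algorithm makes exactly $N$ orthonormal queries.

By rotation invariance, the revealed components have the law of the first $N$ coordinates of $v$, and the remaining component is conditionally centered. The posterior mean $\hat v$ therefore satisfies $\mathbb E|\hat v|^2=\Lambda N/d$. Since $\pi_v=\mathcal N(v,I)$,
$$\Lambda-\sqrt\Lambda\,W\le\mathbb E\langle X,v\rangle=\mathbb E\langle X,\hat v\rangle\le\sqrt{\Lambda N/d}\,\big(\sqrt{d+\Lambda}+W\big).$$
Rearranging proves the claim. ∎

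The second example shows that Theorem 2 fails if the duration is fixed.

**Proposition 2.** *Let $t_0=(12\log\Lambda/\Lambda)^2$. For every duration $t>0$, there are a one-dimensional Gaussian instance and a start with $R_2(\mu_0\|\pi)=\Lambda$ with the following property. The filter with constant duration $t$ has total variation error $1-o(1)$, as $\Lambda\to\infty$, throughout its first $1/t_0$ rounds.*

*Proof.* If $t<t_0$, take $f=\tilde f=x^2/2$ and $\mu_0=\mathcal N(\sqrt\Lambda,1)$. The law remains Gaussian with variance one and mean at least $\sqrt\Lambda/e$.

If $t\ge t_0$, take $f=x^2/(2t_0)$, $\tilde f=f+Bx$ and $\mu_0=\mathcal N(x_0,t_0)$, where $x_0=\sqrt{\Lambda t_0}$. From $x\ge x_0/2$, the proposal $y$ is Gaussian with mean at most $x/e$ and variance at most $t_0$. Thus $x-y\ge x_0/4$ except with probability $e^{-c\Lambda}$. Such a move is accepted with probability at most $e^{-Bx_0/4}=\Lambda^{-3}$. With probability $1-o(1)$, the chain does not move in $1/t_0\le\Lambda^2$ rounds. ∎

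## 5 Conclusion

**Findings.** In the fixed-error model of Burns et al., removing device bias costs $\tilde\Theta(\Lambda)$ digital evaluations. Below that threshold, the uncorrected device is worst-case optimal up to a logarithm. Above it, a Metropolis filter suffices. Replica exchange and higher derivatives can save only logarithmic factors in the worst case.

**Limitations.** A factor $\log^3\Lambda$ separates the bounds in Corollary 2. Algorithm 1 needs a gradient device with a known potential, and for other devices our upper bound concerns only the number of evaluations. Corollary 1 gives no explicit step duration. The hard instances of Theorem 1 are non-convex and stiff. The model also excludes reprogramming that changes the device error.

**Directions for Future Work.** It would be useful to attain the same count with little analog time and no calibration. We also do not know whether the factor $\log(N+2)$ in Theorem 1 can be removed. It comes from the distortion of trees in Euclidean space.

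# Supplementary Materials

Multiplying $f$ and $g$ by $\beta$ and rescaling time reduces every statement to $\beta=1$. Rescaling space leaves $\Lambda$ unchanged. In Appendices A and C we use this freedom to set $\gamma=1$. One unit of time then corresponds to $\beta/\gamma$ in the original units.

## A Proof of Lemma 1

Put $\zeta=\nabla f-g$. By Otto–Villani, every law $\nu$ satisfies $\mathbb E_\nu|x|^2\le2\sigma^2+4\mathrm{KL}(\nu\|\pi)$. Since $M\le1/4$,
$$\mathbb E_\nu|\zeta|^2\le2\Lambda+\tfrac14\mathrm{KL}(\nu\|\pi),\qquad\text{and hence}\qquad\mathbb E_\pi e^{4|\zeta|^2}\le e^{8\Lambda}. \tag{2}$$
The second inequality follows from the first by the Gibbs variational principle.

First suppose that $\zeta$ is bounded. The energy identity for the Fokker–Planck equation gives, for $h=d\mu_t/d\pi$,
$$\frac d{dt}\mathbb E_\pi h^2=-2\mathbb E_\pi|\nabla h|^2+2\mathbb E_\pi[h\,\zeta\cdot\nabla h]\le-\mathbb E_\pi|\nabla h|^2+\mathbb E_\pi[h^2|\zeta|^2].$$
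Let $\nu\propto h^2\pi$. Dividing by $\mathbb E_\pi h^2$ and using the LSI and (2),
$$\frac d{dt}R_2(\mu_t\|\pi)\le-\tfrac14\mathrm{KL}(\nu\|\pi)+2\Lambda .$$
Jensen's inequality gives $\mathbb E_\nu\log h\ge-\log\mathbb E_\nu h^{-1}=R_2$. Therefore $\mathrm{KL}(\nu\|\pi)=2\mathbb E_\nu\log h-R_2\ge R_2$, and Grönwall's inequality proves the first claim.

For general $\zeta$, project its values onto a ball of radius $n$. This preserves (2) and the Lipschitz property. The laws converge as $n\to\infty$ because (1) does not explode, and $R_2$ is lower semicontinuous.

For the last claim, start at $\pi$. The reversible diffusion converges in law to $\tilde\pi$, and lower semicontinuity applies again. ∎

## B Proof of Theorem 1

Take $\beta=1$, and choose the unit of length so that $M^2\sigma^2+B^2=16$. Then
$$2/\gamma=\Lambda/8,\qquad\sqrt{\Lambda/\gamma}=\Lambda/4\le\sigma .$$
For $|x|\ge\sigma/4$ we have $M^2|x|^2+B^2\ge1$. Assumption 3 therefore holds whenever $f-\tilde f$ is 1-Lipschitz and constant on $\{|x|\le\sigma/4\}$.

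Set
$$D=400(N+1),\qquad T=\frac{c_1\Lambda}{\log D},\qquad a=\frac TD,$$
where $c_1$ is a small universal constant fixed below. Choosing $c$ small in terms of $c_1$ ensures $a\ge4$, and hence $T\ge1600$.

Let $\mathcal T$ be the complete binary tree of depth $D$, with edges that are intervals of length $a$. Write $\rho$ for its path metric, $du$ for length measure, and $|u|$ for the distance from the root. Leaves are words $\omega\in\{0,1\}^D$.

### B.1 Embedding and Retraction

The following is Bourgain's (1986) embedding, extended along the edges.

**Lemma 3.** *There is a map $\iota:\mathcal T\to\mathbb R^d$, with $d\le CD$, such that*
$$\rho(u,v)\le|\iota u-\iota v|\le\kappa\,\rho(u,v),\qquad\kappa=C\sqrt{\log D}.$$

*Proof.* By scaling, take $a=1$. Let $\varphi$ vanish on $(-\infty,0]$ and interpolate linearly the values $\varphi(j)=\sqrt j$ at the nonnegative integers. Choose orthonormal vectors $z_*$ and $z_e$, one for each edge $e$. If the path from the root to $u$ uses edges $e_0,e_1,\dots$, put
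$$\iota_0u=|u|z_*+\sum_{0\le j<|u|}\varphi(|u|-j)\,z_{e_j}.$$
This map is continuous and affine on each edge. Its squared speed is at most $1+\sum_{j<D}(\sqrt{j+1}-\sqrt j)^2\le2+\log D$.

For the lower bound, let $|u|\ge|v|$. If $v$ lies on the root path of $u$, the $z_*$ coordinates differ by $\rho(u,v)$. Otherwise the two root paths separate at a vertex at distance $y\ge\rho(u,v)/2$ from $u$. The edges between that vertex and $u$ contribute
$$S(y)=\sum_{j\ge0}\varphi(y-j)^2$$
to the squared distance. We have $S(y)=y^2$ for $y\le1$, and $S(y)\ge y/2+S(y-1)$ for $y>1$. By induction $S(y)\ge y^2/4$, so $|\iota_0u-\iota_0v|\ge\rho(u,v)/4$.

All differences $\iota_0u-\iota_0v$ lie in a union of at most $4^{D+1}$ subspaces of dimension at most three. Choose an orthonormal basis of each. By Johnson and Lindenstrauss (1984), some linear map into $\mathbb R^{O(D)}$ changes all inner products among these vectors by at most $1/10$. It then preserves norms on each subspace within a factor of two. Compose it with $\iota_0$ and multiply by eight. ∎

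Translate $\iota$ so that the root has norm $\sigma/2$. For small $c_1$ we have $\kappa T\le\sigma/100$, so the image lies in $\{0.49\sigma\le|x|\le0.51\sigma\}$.

Define $\Pi=\iota^{-1}$ on the image, and let $\Pi$ send the ball $\{|x|\le\sigma/3\}$ to the root. This partial map is 1-Lipschitz, since the two sets are more than $T$ apart.

It extends to a 1-Lipschitz map $\Pi:\mathbb R^d\to\mathcal T$ by the argument of Aronszajn and Panitchpakdi (1956). To add a point $x$ to the domain, consider the closed balls with center $\Pi y$ and radius $|x-y|$, for $y$ in the current domain. These are pairwise intersecting compact subtrees, so they have a common point, which we take as $\Pi x$. Do this along a countable dense set and extend by continuity.

### B.2 The Instances

Let $\chi$ be a smooth probability density supported in the unit ball. For a small $s\in(0,1]$, define
$$\tilde f(x)=-\log\int_{\mathcal T}e^{-|x-\iota u|^2/(2s^2)}\,du,\qquad r_\omega=\rho(\Pi(\cdot),\omega)*\chi,$$
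and put $g=\nabla\tilde f$ and $f_\omega=\tilde f+r_\omega$.

The function $r_\omega$ is smooth and 1-Lipschitz, with bounded Hessian. It takes values in $[0,2T]$, differs from $\rho(\Pi(\cdot),\omega)$ by at most one, and is constant on $\{|x|\le\sigma/4\}$. In particular, Assumption 3 holds.

We have $g(x)=(x-\bar\iota(x))/s^2$, where $\bar\iota(x)$ is a weighted mean of the compact set $\iota(\mathcal T)$. Its derivative is the corresponding covariance divided by $s^2$, which is bounded. Thus Assumption 1 holds.

Let $\nu\propto e^{-\rho(u,\omega)}du$ on $\mathcal T$. Then $\pi_\omega$ is the law of $\iota u+s\xi$ under
$$m\propto e^{-U}\big(\nu\otimes\mathcal N(0,I)\big),\qquad U(u,\xi)=r_\omega(\iota u+s\xi)-\rho(u,\omega),$$
and
$$|U|\le\min\{1+s|\xi|,\ 2T\}. \tag{3}$$

### B.3 The Log-Sobolev Inequality

**Lemma 4.** *For Lipschitz $\phi$ on $\mathcal T$, $\operatorname{Ent}_\nu(\phi^2)\le100T\,\mathbb E_\nu|\phi'|^2$. Moreover, $\mathbb E_\nu\rho(u,\omega)\le6$.*

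*Proof.* Orient the tree away from $\omega$, and let $\mathcal T_v$ be the set of points beyond $v$. Since $a\ge4$, at most $2^{1+y/4}$ of them are at distance $y$ from $v$. Hence
$$\int_{\mathcal T_v}e^{-\rho(u,\omega)}du\le3e^{-\rho(v,\omega)}. \tag{4}$$
The normalizer of $\nu$ lies in $[\frac12,3]$. It follows that $\mathbb E_\nu\rho(u,\omega)\le2\int_0^\infty y\,2^{1+y/4}e^{-y}dy\le6$.

Suppose $\phi(\omega)=0$, and write $\mathcal E=\mathbb E_\nu|\phi'|^2$. Integrate the bound $\phi(u)^2\le\int_{[\omega,u]}2|\phi\phi'|$ and use (4). This gives $\mathbb E_\nu\phi^2\le6\mathbb E_\nu|\phi\phi'|$, so $\mathbb E_\nu\phi^2\le36\mathcal E$.

Cauchy–Schwarz along $[\omega,u]$ gives $\phi(u)^2\le3e^{2T}\mathcal E$. By the variational formula for entropy,
$$\operatorname{Ent}_\nu(\phi^2)\le\mathbb E_\nu\big[\phi^2\log(\phi^2/\mathcal E)\big]+\mathcal E\le\big(36(2T+\log3)+1\big)\mathcal E .$$
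Rothaus's inequality removes the condition $\phi(\omega)=0$ at an additional cost of $72\mathcal E$. ∎

We transfer this inequality to $m$. Put
$$\Gamma(\phi)=100T|\partial_u\phi|^2+2|\nabla_\xi\phi|^2 .$$
Let $U_1$ be $U$ clipped to $[-2,2]$, and let $U_2=U-U_1$. By tensorization and Holley–Stroock, the measure $m_1\propto e^{-U_1}(\nu\otimes\mathcal N(0,I))$ satisfies
$$\operatorname{Ent}_{m_1}(\phi^2)\le e^4\,\mathbb E_{m_1}\Gamma(\phi). \tag{5}$$

By (3), $U_2$ vanishes outside $\Omega=\{|\xi|\ge1/s\}$. Also $|U_2|+\frac12e^4\Gamma(U_2)\le A$ almost everywhere, for some $A$ independent of $s$. Write $m=e^{-U_2}m_1/Z$. As $s\to0$, we have $Z\to1$ and $m(\Omega)\to0$.

Applying (5) to $\phi e^{-U_2/2}Z^{-1/2}$ gives
$$\operatorname{Ent}_m(\phi^2)\le2e^4\,\mathbb E_m\Gamma(\phi)+A\,\mathbb E_m[\phi^2\mathbf 1_\Omega]+\log Z\cdot\mathbb E_m\phi^2 .$$
The entropy inequality bounds the middle term by
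$$\tfrac12\operatorname{Ent}_m(\phi^2)+\tfrac12\log\big(1+e^{2A}m(\Omega)\big)\,\mathbb E_m\phi^2 .$$
For sufficiently small $s$, we obtain
$$\operatorname{Ent}_m(\phi^2)\le4e^4\,\mathbb E_m\Gamma(\phi)+\tfrac12\mathbb E_m\phi^2 . \tag{6}$$

If $\phi$ vanishes on a set of measure at least $\frac12$, then $\operatorname{Ent}_m(\phi^2)\ge\log2\cdot\mathbb E_m\phi^2$. Since $\log2>\frac12$, (6) then gives $\mathbb E_m\phi^2\le C\,\mathbb E_m\Gamma(\phi)$.

For general $\phi$ with median $z$, apply this to $(\phi-z)_+$ and $(\phi-z)_-$ to get $\mathbb E_m(\phi-z)^2\le C\,\mathbb E_m\Gamma(\phi)$. Now (6) for $\phi-z$ and Rothaus's inequality yield $\operatorname{Ent}_m(\phi^2)\le C\,\mathbb E_m\Gamma(\phi)$.

Finally, take $\phi=\Phi(\iota u+s\xi)$. Then
$$\operatorname{Ent}_{\pi_\omega}(\Phi^2)\le CT\kappa^2\,\mathbb E_{\pi_\omega}|\nabla\Phi|^2\le\frac\Lambda8\,\mathbb E_{\pi_\omega}|\nabla\Phi|^2$$
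when $c_1$ is small enough. This is the required LSI.

By (3), $\mathbb E_m|s\xi|^2\le e^{4T}s^2d\to0$ as $s\to0$. By (3) and dominated convergence, $\limsup_{s\to0}\mathbb E_m\rho(u,\omega)\le6e^2<50$. We may therefore fix one $s$ for which every $\omega$ satisfies the LSI and
$$\mathbb E_{\pi_\omega}|x|^2\le\sigma^2,\qquad\mathbb E_{\pi_\omega}\rho(\Pi x,\omega)\le50 . \tag{7}$$
Thus Assumption 2 holds.

### B.4 Information per Evaluation

A *prefix query* at a leaf $\omega'$ returns the length $p(\omega,\omega')$ of its common prefix with $\omega$. For $u$ on the root path of $\omega'$,
$$\rho(u,\omega)=T+|u|-2\min\{|u|,\ a\,p(\omega,\omega')\}. \tag{8}$$

The restriction of $f_\omega$ to the unit ball around $x$ is determined by $\rho(\cdot,\omega)$ on the tree ball of radius two around $\Pi x$. Since $a\ge4$, that ball lies in the edges meeting one vertex, so two root-to-leaf paths cover it. These paths do not depend on $\omega$. By (8), each evaluation can be simulated with two prefix queries.

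Draw $\omega$ uniformly. We use the LeadingOnes argument of Droste et al. (2006). After any sequence of prefix queries, an initial segment of $\omega$ is known and the remaining bits are uniform. A query that disagrees with the known segment reveals nothing new. Any other query extends the segment through its first disagreement with $\omega$, by at most two bits in conditional expectation.

Let $X$ be the output. Make one further query at a leaf $\hat\omega$ whose root path contains $\Pi X$. Summing the conditional expectations gives
$$\mathbb E\,p(\omega,\hat\omega)\le2(2N+1)\le D/100 .$$
By (8), $\rho(\Pi X,\omega)\ge T-a\,p(\omega,\hat\omega)$. Markov's inequality shows that, for some $\omega$,
$$\mathbb P\big(\rho(\Pi X,\omega)>T/2\big)\ge0.98 .$$

Under $\pi_\omega$, the same event has probability at most $100/T\le1/16$, by (7). Hence the total variation distance is at least $0.9$. Since $\rho(\Pi(\cdot),\omega)$ is 1-Lipschitz,
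$$W_2\ge W_1\ge0.49T-50\ge\frac T4=\frac{c_1}{\log D}\sqrt{\frac\Lambda\gamma}.$$
As $\log D\le C\log(N+2)$, the theorem follows. ∎

## C Analysis of the Filter

Here $\beta=\gamma=1$, so $K\theta=\tau$ and $\nabla r=\zeta$. The parameters satisfy
$$K\ge8\Lambda+\ell+1,\qquad\lceil\log_2K\rceil\le\ell,\qquad K\tau\ell=1/1600 .$$

### C.1 Proof of Lemma 2

Let $\mathbb P$ be the law of the stationary *ideal* diffusion $dX=-\nabla f\,dt+\sqrt2\,dW$, and let $\mathbb P_h=h(X_0)\mathbb P$. For $0\le k\le K$, define
$$F_k=\frac1{\sqrt2}\int_0^{k\theta}\nabla r(X_t)\cdot dW_t,\qquad V_k=\frac12\int_0^{k\theta}|\nabla r(X_t)|^2dt,$$
$$H_k=F_k+r(X_0)-r(X_{k\theta}),\qquad\Delta_k=\log\frac{h(X_0)}{h(X_{k\theta})}.$$
Put $\psi(u)=u-1+e^{-u}\ge0$ and $\psi_k=\psi(\Delta_k)$. Note that $\Delta_k\le\psi_k+1$ and $\Delta_k\le K+1$.

**Step 1: a path formula.** Reversibility of $Q$ gives
$$\mathcal D:=\mathbb E_\pi[(h-Qh)\log h]=\iint h(x)\,\psi\Big(\log\frac{h(x)}{h(y)}\Big)\,\pi(dx)\,Q(x,dy).$$
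Rejections contribute zero. Both drifts are globally Lipschitz, so Girsanov's theorem applies. Up to time $k\theta$, the device has path density $e^{F_k-V_k/2}$ relative to the ideal diffusion. The acceptance probability is $\min\{1,e^{H_k-F_k}\}$. Therefore
$$\mathcal D=\frac1K\,\mathbb E_h\sum_{k=1}^Ke^{\min\{F_k,H_k\}-V_k/2}\,\psi_k . \tag{9}$$

**Step 2: a good event.** Let $\mathcal V$ be the event that $V_k-V_{k-1}\le\tau$ for all $k$. Jensen's inequality, stationarity and (2) give
$$\mathbb E\,e^{8(V_k-V_{k-1})/\theta}\le e^{8\Lambda}\le e^K .$$
Since $h\le e^K$ and $\tau/\theta=K$, we get $\mathbb P_h(\mathcal V^c)\le Ke^{-6K}\le Ke^{-\ell}$.

Under $\mathbb P_h$, the stochastic integral defining $F$ is a martingale with quadratic variation $V$. The exponential martingale inequality gives
$$\mathbb P_h\big(\mathcal V,\ \min_kF_k<-1\big)\le e^{-1/(2K\tau)}\le e^{-\ell}.$$

To control $H$, we use the forward–backward decomposition of Lyons and Zheng (1988). Fix $0\le i<j\le k\le K$. Under $\mathbb P$, the reversed path $\hat X_t=X_{k\theta-t}$ solves the same SDE, with a Brownian motion $\hat W$ independent of $\hat X_0$. Applying Itô's formula to $r$ in both time directions and subtracting gives
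$$H_j-H_i=\frac1{\sqrt2}\int_{(k-j)\theta}^{(k-i)\theta}\nabla r(\hat X_t)\cdot d\hat W_t .$$
If $r$ is not $C^2$, mollify it first. The gradients converge uniformly because $\nabla r$ is Lipschitz.

This integral has quadratic variation $V_j-V_i$, which is at most $v:=\tau(j-i)$ on $\mathcal V$. Since $h(X_0)e^{-\Delta_k}=h(\hat X_0)$, the exponential supermartingale of the reversed process gives, for every real $\alpha$,
$$\mathbb E_h\Big[\mathbf 1_{\mathcal V}\exp\big(\alpha(H_j-H_i)-\tfrac12\alpha^2v-\Delta_k\big)\Big]\le1 .$$
Integrate over $\alpha\sim\mathcal N(0,1/v)$, as in de la Peña et al. (2004). This yields
$$\mathbb E_h\Big[\mathbf 1_{\mathcal V}\exp\Big(\frac{(H_j-H_i)^2}{4v}-\Delta_k\Big)\Big]\le\sqrt2 .$$

Apply Markov's inequality and a union bound over at most $K^3$ triples. We obtain an event $\mathcal G\subset\mathcal V$ with $\mathbb P_h(\mathcal G^c)\le2K^3e^{-\ell}$, on which $\min_kF_k\ge-1$ and
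$$(H_j-H_i)^2\le4\tau(j-i)(\Delta_k+\ell)\qquad\text{for all }0\le i<j\le k\le K. \tag{10}$$

**Step 3: short runs compensate for rejections.** We claim that on $\mathcal G$,
$$\sum_{k=1}^Ke^{\min\{F_k,H_k\}-V_k/2}\,\psi_k\ \ge\ e^{-2}\sum_{k=1}^K\min\{\psi_k,1\}. \tag{11}$$
The exponential weight is at least $e^{-2}$ whenever $|H_k|\le1$. If this holds for all $k$, then (11) follows. Otherwise, let $n$ be the first index with $|H_n|>1$. It suffices to prove that
$$\Sigma:=\sum_{k=1}^{n-1}\psi_k\ge K .$$

By (10), $(H_n-H_{n-1})^2\le4\tau(K+1+\ell)\le8K\tau\le1/16$. Hence $|H_{n-1}|\ge3/4$, and in particular $n\ge2$.

Put $J=\lceil\log_2n\rceil\le\ell$ and $n_q=\max\{n-2^q,0\}$, so that $n_0=n-1$ and $n_J=0$. Define
$$I_0=\{n-1\},\qquad I_q=\{n_q,\dots,n_{q-1}-1\}\quad(1\le q<J).$$
These are disjoint subsets of $\{1,\dots,n-1\}$ with $|I_q|\ge2^q/2$.

Apply (10) with $i=n_{q+1}$ and $j=n_q$, and average over $k\in I_q$. Since $j-i\le2^q$ and $\Delta_k+\ell\le\psi_k+2\ell$,
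$$(H_{n_q}-H_{n_{q+1}})^2\le8\tau\sum_{k\in I_q}\psi_k+8\tau\ell\,2^q .$$
Take square roots, sum over $q<J$, and use Cauchy–Schwarz:
$$\frac34\le\sqrt{8\tau\ell\,\Sigma}+\frac{\sqrt{8\tau\ell K}}{1-2^{-1/2}}\le\sqrt{\frac{\Sigma}{200K}}+\frac14 .$$
Thus $\Sigma\ge50K$, which proves (11). Combining (9) and (11),
$$\mathcal D\ge e^{-2}\Big(\frac1K\sum_{k=1}^K\mathbb E_h\min\{\psi_k,1\}-2K^3e^{-\ell}\Big). \tag{12}$$

**Step 4: hypercontractivity.** For $u>0$ we have $(1-e^{-u/2})^2\le\min\{\psi(u),1\}$. With $t=k\theta$, reversibility of the ideal diffusion gives
$$\mathbb E_h\min\{\psi_k,1\}\ge\tfrac12\mathbb E\big(\sqrt{h(X_0)}-\sqrt{h(X_t)}\big)^2=1-\|P_{t/2}\sqrt h\|_2^2 .$$

Put $\eta=(1-e^{-t})/2\in[t/4,t/2]$. Gross's theorem and $\mathbb E_\pi h^{1-\eta}\le1$ imply
$$\|P_{t/2}\sqrt h\|_2^2\le\big(\mathbb E_\pi h^{1-\eta}\big)^{1/(1-\eta)}\le\mathbb E_\pi h^{1-\eta}.$$

The function $(1-\eta)u+\eta-u^{1-\eta}$ and its derivative vanish at $u=1$. Since $\eta K\le1/3200$, its second derivative is at least $\eta/(2u)$ on $(0,e^K]$. It therefore dominates $\frac\eta2(u\log u-u+1)$ on that interval. Taking expectations,
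$$\mathbb E_h\min\{\psi_k,1\}\ge1-\mathbb E_\pi h^{1-\eta}\ge\frac{k\theta}8\operatorname{Ent}_\pi h .$$
The average of $k\theta$ is at least $\tau/2$. Substituting in (12) proves the lemma. ∎

### C.2 Proof of Theorem 2

Let $S=120\ell/\tau$. First consider an initial density $h\in[\frac12,e^K]$. After a $\mathrm{Poisson}(s)$ number of rounds, the density is $h_s=e^{s(Q-I)}h$, which obeys the same bounds. Moreover,
$$\frac d{ds}\operatorname{Ent}_\pi h_s=-\mathbb E_\pi[(h_s-Qh_s)\log h_s].$$
Since $\operatorname{Ent}_\pi h\le K$ and $16e^2<120$, Lemma 2 gives
$$\operatorname{Ent}_\pi h_S\le\big(K+32K^3/\tau\big)e^{-\ell}. \tag{13}$$

For the given $\mu_0$, write $\mu_0=(1-p)\mu'+p\mu''$ by conditioning on $\{d\mu_0/d\pi\le e^K\}$ and on its complement. Markov's inequality gives $p\le e^{8\Lambda+1-K}\le e^{-\ell}$. Since $\mu''\le\mu_0/p$,
$$p\,\mathrm{KL}(\mu''\|\pi)\le p\big(R_2(\mu_0\|\pi)+2\log(1/p)\big)\le3Ke^{-\ell}.$$

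The density $h=\frac12(1+d\mu'/d\pi)$ lies in $[\frac12,e^K]$, so (13) applies to it. Started from $\mu'$, the output has density $2h_S-1$.

To compare the two entropies, let $\Phi(u)=u\log u-u+1$, so that
$$\Phi(1+x)=x^2\int_0^1\frac{1-t}{1+tx}\,dt .$$
For $x\ge0$ this gives $\Phi(1+x)\le4\Phi(1+x/2)$. For $-1\le x\le0$ it gives $\Phi(1+x)\le x^2\le8\Phi(1+x/2)$. Hence $\operatorname{Ent}_\pi(2h_S-1)\le8\operatorname{Ent}_\pi h_S$.

Convexity of KL and data processing now give
$$\mathrm{KL}(\mu\|\pi)\le8\operatorname{Ent}_\pi h_S+3Ke^{-\ell}\le10^6K^5e^{-\ell}.$$
Put $z=(2+\Lambda)/\varepsilon\ge4$. Then $K\le58z$ and $e^{-\ell}=z^{-50}$, so the right side is at most $z^{-20}\le\varepsilon$. Otto–Villani gives the $W_2$ bound.

The algorithm evaluates $r$ once at the start and once per round, so $1+S=O(K\ell^2)$ times in expectation. Each round lasts at most $\tau$, so the expected analog time is at most $S\tau=120\ell$. ∎

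## D Proof of Corollary 1

Each block diffusion is reversible for $\tilde\pi$. So are the one-step RBLD kernel $A_\lambda$ and its powers. The filter is therefore reversible for $\pi$.

Let $\tilde L$ be the generator of the full device. For $\phi\in C_c^\infty$, Itô's formula gives $(A_\lambda\phi-\phi)/\lambda\to\tilde L\phi/b$ in $L^2(\tilde\pi)$. The space $C_c^\infty$ is a core for $\tilde L$, because $\tilde\pi$ has a positive, locally Lipschitz density (Wielens, 1985). Since each $A_\lambda$ is a contraction, Chernoff's (1968) product formula gives
$$A_\lambda^{\lfloor bt/\lambda\rfloor}\to e^{t\tilde L}$$
strongly in $L^2(\tilde\pi)$, and hence in $L^1(\tilde\pi)$. This handles the burn-in.

Let $\tilde P_\lambda$ be the proposal kernel averaged over $k$, and let $Q_\lambda$ be the resulting filter kernel. Put $w=d\pi/d\tilde\pi$ and $E_u=\{w>u\}$. Writing $\min\{w(x),w(y)\}$ as an integral over levels gives, for bounded $h$,
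$$w\,(Q_\lambda h-h)=\int_0^\infty\mathbf 1_{E_u}\big[\tilde P_\lambda(h\mathbf 1_{E_u})-h\,\tilde P_\lambda\mathbf 1_{E_u}\big]\,du .$$
The same identity holds for the full device. For each $u$, the integrand converges in $L^1(\tilde\pi)$. Its norm is at most $2\|h\|_\infty\tilde\pi(E_u)$, which is integrable in $u$.

Thus $Q_\lambda h\to Qh$ in $L^1(\pi)$. All these kernels are $L^1(\pi)$ contractions, so the convergence extends to integrable $h$, to every power, and to the Poisson mixture. ∎
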